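# A Short Proof of the Generalization Bound for Hash Learning via Codewords

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bound of Huang, Georgiopoulos and Anagnostopoulos on the expected Hamming distance between a sample's hash code and its class codeword. The proof has two main features. First, a single elementary comparison replaces both symmetrization and Rademacher contraction, and it lowers the leading constant from $2$ to $\sqrt2$, uniformly over the weight vectors. Second, this saving pays for learning the offsets and the codewords too, provided that the average radius-to-margin ratio is at least $4\sqrt G$, where $G$ is the number of classes. A counterexample shows that this last extension requires a condition of order $\sqrt G$.

**Keywords:** Hash Function Learning, Codeword, Margin Bound, Contraction

## 1 Introduction

A supervised hashing method should map unseen samples of the same class to nearby binary codes. The \*SHL framework of Huang, Georgiopoulos and Anagnostopoulos [1], extended in [2], assigns a codeword to each class and a kernel classifier to each bit. Theorem 1 of [1] bounds the expected fraction of wrong bits by an empirical margin loss, a complexity term and a confidence term.

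Earlier work relevant to this theorem falls into two groups. The first concerns *margin bounds*. The standard argument is due to Koltchinskii and Panchenko [3] and to Bartlett and Mendelson [4]; see [5], or [6] for a recent account. It has four steps: concentration, symmetrization, contraction and a second-moment computation. The proof in [1] follows this route, using a vector contraction lemma that is stated there without proof. Sharper rates for large-margin halfspaces have since been obtained by Larsen and Schalburg [7].

The second group concerns *contraction inequalities*. The scalar inequality is due to Ledoux and Talagrand [8, Theorem 4.12]. Meir and Zhang [9] gave a short proof, which changes one summand at a time and compares two maximizers, and Maurer [10] extended their method to vector-valued classes. Recently, Khribch and Chérief-Abdellatif [11] used the convex order to avoid symmetrization for sums whose centered coefficients obey a tail bound.

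In this paper we replace the two middle steps of the standard argument with one step, which is about as long as the contraction step alone. The closest earlier argument is that of [9], from which we take the replacement of one summand at a time. Our two maximizers, however, are the actual maximizer and an independent copy of it. Such copies are familiar from information-theoretic generalization bounds [12]. Because the margin loss is monotone, this choice compares the centered loss process directly with a linear process. To our knowledge, the resulting Lemma 1 is new.

Section 2 states the bound and distinguishes two readings of its quantifiers. Section 3 proves the comparison. Section 4 derives the theorem of [1] in a strengthened form and then treats learned offsets and codewords. Finally, Section 5 shows that the bound cannot hold simultaneously for all offsets and codewords without a further hypothesis.

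## 2 Formulation

We write $\mathbb N_K\triangleq\{1,\dots,K\}$ and $[u]_+\triangleq\max\{0,u\}$. Let $z=(x,l)$ be a random labeled sample in $\mathcal X\times\mathbb N_G$, and let $z_n=(x_n,l_n)$, $n\in\mathbb N_N$, be independent copies of it.

Each bit $b\in\mathbb N_B$ has a reproducing kernel Hilbert space $\mathcal H_b$ with kernel $k_b\le r^2$, so its feature map satisfies $\|\phi_b(x)\|\le r$. The class $\bar{\mathcal F}$ consists of the maps $\mathbf f=(f_1,\dots,f_B)$ with

$$
f_b(x)=\langle w_b,\phi_b(x)\rangle+\beta_b,\qquad \|w_b\|\le R_b,\quad |\beta_b|\le M_b .
$$

The codewords $\boldsymbol\mu_1,\dots,\boldsymbol\mu_G\in\{\pm1\}^B$ are denoted collectively by $\boldsymbol\mu$. Fix $\rho>0$ and $\delta\in(0,1)$, and let $Q_\rho(u)\triangleq\min\{1,[1-u/\rho]_+\}$. With $d$ the Hamming distance, define

$$
er(\mathbf f,\boldsymbol\mu)\triangleq\frac1B\,\mathbb E\,d(\operatorname{sgn}\mathbf f(x),\boldsymbol\mu_l),\qquad
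\widehat{er}(\mathbf f,\boldsymbol\mu)\triangleq\frac1{NB}\sum_{n,b}Q_\rho\big(\mu_{l_n,b}f_b(x_n)\big),
$$

$$
a_b\triangleq\frac{rR_b}{\rho},\qquad a\triangleq\frac1B\sum_b a_b,\qquad \varepsilon_\delta\triangleq\sqrt{\frac{\log(1/\delta)}{2N}} .
$$

Theorem 1 of [1] asserts that, for any $\mathbf f\in\bar{\mathcal F}$ and any $\boldsymbol\mu$, with probability at least $1-\delta$,

$$
er(\mathbf f,\boldsymbol\mu)\le\widehat{er}(\mathbf f,\boldsymbol\mu)+\frac{2a}{\sqrt N}+\varepsilon_\delta. \tag{1}
$$

As worded, this fixes $\mathbf f$ and $\boldsymbol\mu$ before the sample is drawn. The argument in [1] aims at a *simultaneous* reading, in which one event of probability $1-\delta$ serves all $\mathbf f$ and $\boldsymbol\mu$. We address both readings.

All functions are assumed measurable. When taking suprema over $w_b$, we adopt the usual convention that $\mathcal H_b$ is separable. By continuity, these suprema are then increasing limits of finite maxima.

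For a real function $f$ on $\mathcal X$ and $\mathbf m\in\{\pm1\}^G$, put

$$
D(f,\mathbf m)\triangleq\mathbb E\,Q_\rho(m_lf(x))-\frac1N\sum_nQ_\rho(m_{l_n}f(x_n)).
$$

A wrong bit has $\mu_{l,b}f_b(x)\le0$, whatever the convention for $\operatorname{sgn}0$, and so incurs loss $1$. Therefore

$$
er(\mathbf f,\boldsymbol\mu)-\widehat{er}(\mathbf f,\boldsymbol\mu)\le\frac1B\sum_bD(f_b,\boldsymbol\mu_{\cdot,b}),\qquad \boldsymbol\mu_{\cdot,b}\triangleq(\mu_{1,b},\dots,\mu_{G,b}). \tag{2}
$$

Call a bounded function $\Phi(z_1,\dots,z_N)$ *stable* if changing one argument changes its value by at most $1/N$. Each $D(f,\mathbf m)$ is stable, and so are averages and suprema of these functions. The only outside result that we need is the bounded differences inequality [13, 14]: for stable $\Phi$ and $\lambda>0$,

$$
\mathbb E\,e^{\lambda(\Phi-\mathbb E\Phi)}\le e^{\lambda^2/(8N)},\qquad\text{and hence}\qquad \Pr\{\Phi>\mathbb E\Phi+\varepsilon_\delta\}\le\delta. \tag{3}
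$$

Indeed, each of the $N$ increments of the Doob martingale of $\Phi$ lies, conditionally on the past, in an interval of length $1/N$. By Hoeffding's lemma it contributes a factor of at most $e^{\lambda^2/(8N^2)}$. Markov's inequality with $\lambda=4N\varepsilon_\delta$ gives the tail bound.

## 3 Comparison Inequality

Let $\xi,\xi_1,\dots,\xi_N$ be uniform on $\{0,2\}$, independent of each other and of the samples. Thus $\mathbb E\xi=1$ and $\mathbb E\xi^2=2$. The next lemma removes a monotone Lipschitz function at the price of these weights.

**Lemma 1.** *Let $g_t,u_t$ be bounded real functions of $z$, indexed by a finite set, with means $\bar g_t,\bar u_t$. Suppose that, pointwise,*

$$
g_s-g_t\le[u_s-u_t]_+\qquad\text{for all }s,t. \tag{4}
$$

*Then*

$$
\mathbb E\max_t\sum_n\big(g_t(z_n)-\bar g_t\big)\le\mathbb E\max_t\sum_n\big(\xi_nu_t(z_n)-\bar u_t\big).
$$

*Proof.* Replace the summands one at a time, conditioning on all the other pairs $(z_n,\xi_n)$. It suffices to show, for constants $A_t$ and $C_t\triangleq A_t-\bar u_t$, that

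$$
\mathbb E\max_t\{A_t+g_t(z)-\bar g_t\}\le\mathbb E\max_t\{C_t+\xi u_t(z)\}. \tag{5}
$$

Let $s=s(z)$ be the first index attaining the maximum on the left. Let $s'$ have the same law as $s$ and be independent of $z$. Then $\mathbb E\bar g_s=\mathbb Eg_{s'}(z)$, $\mathbb E\bar u_s=\mathbb Eu_{s'}(z)$ and $\mathbb EC_s=\mathbb EC_{s'}$. Hence the left side of (5) equals

$$
\begin{aligned}
\mathbb E\{A_s+g_s(z)-g_{s'}(z)\}
&\le\mathbb E\big\{A_s-u_{s'}(z)+\max\{u_s(z),u_{s'}(z)\}\big\}\\
&=\tfrac12\,\mathbb E\big\{C_s+C_{s'}+2\max\{u_s(z),u_{s'}(z)\}\big\}\\
&\le\tfrac12\,\mathbb E\big\{\max_tC_t+\max_t\,(C_t+2u_t(z))\big\}.
\end{aligned}
$$

The first inequality is (4). For the second, use whichever of $s,s'$ has the larger value of $u$ in the last maximum, and the other index in $\max_tC_t$. The final expression is the right side of (5). ∎

For a single bit, only a variance remains to be computed.

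**Lemma 2.** *Fix $b$, $\mathbf m\in\{\pm1\}^G$, $c\in\mathbb R$ and $h\ge0$. As $f=\langle w,\phi_b(\cdot)\rangle+\beta$ ranges over $\|w\|\le R_b$ and $|\beta-c|\le h\rho$,*

$$
\mathbb E\sup_fD(f,\mathbf m)\le\sqrt{2/N}\,(a_b+h).
$$

*Proof.* By monotone convergence, it is enough to consider finitely many $t=(w,\beta)$. Take

$$
g_t(z)=-Q_\rho(m_lf(x)),\qquad u_t(z)=m_l(f(x)-c)/\rho .
$$

Condition (4) holds because $-Q_\rho$ is nondecreasing and $1/\rho$-Lipschitz. Write $S(v)\triangleq\sum_n(\xi_nv(z_n)-\mathbb Ev(z))$, and let $v_1(z)=m_l\phi_b(x)$ and $v_2(z)=m_l$. Lemma 1 and the Cauchy–Schwarz inequality give

$$
N\,\mathbb E\max_fD(f,\mathbf m)\le\frac{R_b}{\rho}\,\mathbb E\|S(v_1)\|+h\,\mathbb E|S(v_2)| .
$$

The summands of $S(v)$ are independent and centered, so $\mathbb E\|S(v)\|^2\le2N\,\mathbb E\|v(z)\|^2$. Since $\|v_1\|\le r$ and $|v_2|=1$, the right side is at most $\sqrt{2N}\,(a_b+h)$. ∎

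## 4 Generalization Performance

The next result contains Theorem 1 of [1]. It has a smaller constant and allows the weight vectors to depend on the sample.

**Theorem 1.** *Fix any offsets $\beta_b$ and any codewords $\boldsymbol\mu$. With probability at least $1-\delta$, simultaneously for all $w_1,\dots,w_B$ with $\|w_b\|\le R_b$,*

$$
er(\mathbf f,\boldsymbol\mu)\le\widehat{er}(\mathbf f,\boldsymbol\mu)+\frac{\sqrt2\,a}{\sqrt N}+\varepsilon_\delta .
$$

*In particular, for any $\mathbf f\in\bar{\mathcal F}$ and any $\boldsymbol\mu$, inequality (1) holds with probability at least $1-\delta$.*

*Proof.* The function $\Phi\triangleq\frac1B\sum_b\sup_{w_b}D(f_b,\boldsymbol\mu_{\cdot,b})$ is stable, and it bounds $er-\widehat{er}$ by (2). Lemma 2 with $c=\beta_b$ and $h=0$ gives $\mathbb E\Phi\le\sqrt{2/N}\,a$. Now apply (3). ∎

The last assertion on its own needs neither the lemmas nor separability. For fixed $\mathbf f$ and $\boldsymbol\mu$, the right side of (2) is stable and has mean zero, so (3) yields (1) even without the term $2a/\sqrt N$. That term matters only when parameters are learned. Since \*SHL also learns its offsets and codewords, we now let these vary too.

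**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all $w_b$ with $\|w_b\|\le R_b$, all real offsets and all codewords,*

$$
er(\mathbf f,\boldsymbol\mu)\le\widehat{er}(\mathbf f,\boldsymbol\mu)+\frac{\frac32a+2\sqrt G}{\sqrt N}+\varepsilon_\delta . \tag{6}
$$

*In particular, the simultaneous reading of (1) holds whenever $a\ge4\sqrt G$. If the codewords are fixed in advance, both statements hold with $G$ replaced by $1$.*

*Proof.* Fix $b$, and let $\Phi_b$ be the supremum of $D(f_b,\mathbf m)$ over $\|w_b\|\le R_b$, $\beta_b\in\mathbb R$ and $\mathbf m\in\{\pm1\}^G$.

Once $|\beta_b|\ge\rho(a_b+1)$, the function $f_b$ has constant sign and $|f_b|\ge\rho$, so enlarging $|\beta_b|$ changes no loss. We may therefore restrict $\beta_b$ to $\lceil2a_b+2\rceil$ intervals of length $\rho$. Choosing an interval and a vector $\mathbf m$ expresses $\Phi_b$ as the maximum of $J\le2^G(2a_b+3)$ stable functions $\Phi_{b,j}$. By Lemma 2, each has mean at most $\sqrt{2/N}\,(a_b+\frac12)$.

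Jensen's inequality and (3) give the usual bound for a finite maximum:

$$
\mathbb E\max_j(\Phi_{b,j}-\mathbb E\Phi_{b,j})\le\inf_{\lambda>0}\frac1\lambda\log\big(Je^{\lambda^2/(8N)}\big)=\sqrt{\frac{\log J}{2N}} .
$$

By concavity, $\log(2a_b+3)\le\log5+\frac25(a_b-1)$, and so

$$
\log J\le2G+\tfrac25a_b\le2\big(\tfrac54\sqrt G+\tfrac1{12}a_b\big)^2 .
$$

Consequently,

$$
\sqrt N\,\mathbb E\Phi_b\le\big(\sqrt2+\tfrac1{12}\big)a_b+\tfrac1{\sqrt2}+\tfrac54\sqrt G\le\tfrac32a_b+2\sqrt G .
$$

Applying (2) and (3) to $\frac1B\sum_b\Phi_b$ proves (6). If $a\ge4\sqrt G$, then $\frac32a+2\sqrt G\le2a$, which gives (1). For fixed codewords, $J\le2a_b+3$, and the same estimates apply with $G=1$. ∎

Note that neither theorem depends on the offset bounds $M_b$.

## 5 Counterexamples

### 5.1 Learned Codewords

The condition $a\ge4\sqrt G$ in Theorem 2 has the right order of magnitude, even for arbitrarily large samples.

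**Proposition 1.** *Let the label be uniform on $\mathbb N_G$, and let $N\ge2G$, $\delta<\frac12$ and $M_b\ge\rho$ for all $b$. Suppose that*

$$
8a+4\sqrt{2\log(1/\delta)}<\sqrt{G-1}. \tag{7}
$$

*Then, with probability at least $1-\delta>\delta$, some $\mathbf f\in\bar{\mathcal F}$ and some $\boldsymbol\mu$ violate (1).*

*Proof.* Let $N_g$ be the number of samples in class $g$, and let $Y_g\triangleq N_g-N/G$. Take $f_b\equiv\rho$ for every $b$. Set $\mu_{g,b}=-1$ if $Y_g<0$, and $\mu_{g,b}=1$ otherwise. Since $\sum_gY_g=0$,

$$
er-\widehat{er}=\sum_g\Big[\frac1G-\frac{N_g}N\Big]_+=\frac1{2N}\sum_g|Y_g|\triangleq\Phi .
$$

Changing one sample changes at most two counts, each by one, so $\Phi$ is stable.

By (7), $G\ge2$. Each $Y_g$ is thus a centered binomial variable with variance $V=N(G-1)/G^2\ge1$ and fourth moment at most $3V^2+V\le4V^2$. Hölder's inequality gives $V^3\le(\mathbb E|Y_g|)^2\,\mathbb EY_g^4$. Hence $\mathbb E|Y_g|\ge\sqrt V/2$ and

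$$
\mathbb E\Phi\ge\frac14\sqrt{\frac{G-1}{N}} .
$$

Applying (3) to $-\Phi$, we obtain $\Phi\ge\mathbb E\Phi-\varepsilon_\delta$ with probability at least $1-\delta$. By (7), this lower bound exceeds $2a/\sqrt N+\varepsilon_\delta$. ∎

### 5.2 Learned Offsets

Some hypothesis is needed even when the codewords are fixed. Take $B=1$, $G=N=2$, uniform labels, $\mu_1=1$, $\mu_2=-1$, $M_1\ge\rho$, $a=1/100$ and $\delta=2/5$. With probability $\frac12>\delta$, the two training labels coincide. In that case $f\equiv\rho\mu_{l_1}$ has $\widehat{er}=0$ and $er=\frac12$, while the right side of (1) is

$$
\frac{\sqrt2}{100}+\frac12\sqrt{\log\frac52}<0.493 .
$$

Both examples are possible because Lemma 1 of [1] is false as stated. It claims that composing a vector-valued class with an $L$-Lipschitz function gives Rademacher complexity at most $L$ times that of the class $\{x\mapsto\|\mathbf f(x)\|_1\}$. Take the two constant functions $\pm1$ and compose them with the identity. The first complexity is then positive and the second is zero.

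## 6 Conclusions

We proved the generalization bound of [1] from bounded differences, one elementary comparison and a variance computation. The proof gives the constant $\sqrt2$ in place of $2$, uniformly over the weight vectors.

The reading that is also uniform over offsets and codewords is false in general. It holds with the original constants when $a\ge4\sqrt G$, and (6) replaces it for all parameter values. For fixed $\delta<\frac12$ and large $G$, the order $\sqrt G$ of this threshold is optimal. We have not determined its best constant.
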